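\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,mdframed}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\eacc}{\epsilon_{\mathrm{acc}}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bX}{\bm{X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\lspan}{span}

\title{A Short Proof for Lifelong Learning of Representations}
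\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lifelong learner receives $m$ tasks one at a time, each determined by the
same $k$ unknown features of a $d$-dimensional input. Cao, Liu and Vempala
showed that $\tilde O(dk^{1.5}/\eps+km/\eps)$ samples and a representation of
dimension $O(k)$ suffice to learn every task to error $\eps$. Their proof uses
convex geometry to show that new features are needed only
$O(k\log(\log(k)/\eps))$ times. We replace that argument by a few lines of
linear algebra: the determinant of a moving average of rank-one matrices grows
by a constant factor whenever new features are learned. The proof covers the
same algorithms, with or without refinement and with linear or nonlinear
features, and it improves the count to $O(k\log(1/\eps))$. A separate short
argument lowers the sample complexity for linear features to
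$\tilde O(dk/\eps+km/\eps)$, so the matching lower bound claimed in that work
does not hold as stated.
\end{abstract}

\section{Introduction}

When related tasks arrive in sequence, features found for the early ones can
make the later ones cheap. Balcan, Blum and Vempala~\cite{BBV15} analyzed a
natural way to exploit this. The learner tries each task on the features it
already has. If this fails, it learns the task from scratch, to a higher
accuracy, and adds the result to its representation. We call such a step an
\emph{update}. Updates are the expensive steps, and the whole difficulty of the
analysis is to count them. Counting dimensions is not enough, because the
learned features are inexact and a combination of them can amplify their errors.

Cao, Liu and Vempala~\cite{CLV22} proved that accuracy $\Theta(\eps/\sqrt k)$
keeps the number of updates nearly linear in $k$. Their main theorem even
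allows the representation to be \emph{refined} after each update, that is,
replaced by any low-dimensional subspace close to the features learned so far.
The proof follows the largest ellipsoid inside a growing convex body. It
computes how much this ellipsoid gains when a distant point is added, and it
limits the final volume by the Blaschke--Santal\'o inequality and an estimate
for spherical caps. We ask two questions.

\begin{mdframed}
\begin{itemize}
\item Is there an elementary count of the updates that loses nothing?
\item Does a lifelong learner need accuracy $\eps/\sqrt k$ at all?
\end{itemize}
\end{mdframed}

Our main purpose is to answer the first. The count is Lemma~\ref{lem:count},
and the guarantees of~\cite{CLV22} follow from it by the triangle inequality.
Section~\ref{sec:lower}, which is not needed for that proof, answers the second
in the negative.

\subsection{Problem Settings}\label{sec:settings}

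We work in the model of~\cite{CLV22}. Inputs $\bx\in\R^d$ are drawn from a
distribution $D$. Predictors are vectors in a real Hilbert space $\cH$ of
functions of $\bx$. For linear features, $\cH=\R^d$ and
$\bv(\bx)=\langle\bv,\bx\rangle$. For nonlinear features, $\cH$ is the kernel
space containing the features, and its dimension may be infinite. Each of the
$m$ tasks has a unit \emph{target} $\ba\in\cH$ and labels $\bx$ by
$\sign\ba(\bx)$. All targets lie in one unknown $k$-dimensional subspace $V^*$,
and they arrive in arbitrary order. The error of a predictor $\bv$ is
\[
\err(\ba,\bv)=\mathbb{P}_{\bx\sim D}\bigl(\sign\ba(\bx)\ne\sign\bv(\bx)\bigr),
\]
and every task must be learned to error at most $\eps$, where $0<\eps\le1/2$.

\begin{assumption}[\cite{BBV15,CLV22}]\label{ass:dist}
There are constants $0<c_1\le1\le c_2$ such that
$c_1\theta(\bu,\bv)\le\err(\bu,\bv)\le c_2\theta(\bu,\bv)$ for all unit
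$\bu,\bv\in\cH$, where $\theta$ denotes the angle.
\end{assumption}

The learner has an accuracy parameter $\eacc$ and two single-task subroutines.
\begin{itemize}
\item \textsc{Try}$(V)$ takes a subspace $V$ and uses
$O(\dim(V)\log(1/\eps)/\eps)$ samples. It either returns a predictor in $V$ of
error at most $\eps$, or fails. It may fail only if every nonzero predictor in
$V$ has error at least $\eps/4$.
\item \textsc{Learn} uses $O(p\log(1/\eacc)/\eacc)$ samples and returns a unit
predictor $\bw$ of error at most $c_1\eacc$. For linear features, $p=d$ and
$\bw$ is itself the new feature. For nonlinear features, $\bw$ is a linear
combination of at most $k$ new features.\footnote{The analysis in~\cite{CLV22}
takes the failure threshold to be $\eps$, a special case of ours. The factor
$c_1$ converts error into distance. It makes $V^*$ feasible for
\eqref{eq:refine}, as that analysis also requires.}
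\end{itemize}
For nonlinear features the existence of \textsc{Learn} is a hypothesis, as it
is in~\cite{CLV22}. That paper charges $p=dk$ for the basic algorithm and
carries over the linear cost $p=d$ for refinement. Leaving $p$ free covers both.

Also as in~\cite{CLV22}, the sample counts suppress the confidence parameter,
and the guarantees are conditional on the subroutines meeting their
specifications. Confidence can be restored by the relative deviation bounds of
Vapnik and Chervonenkis (see~\cite[Section~5.1]{BBL05}). For a class of VC
dimension $r$ and $\eta\le1/2$, a sample of size
$O((r\log(1/\eta)+\log(1/\rho))/\eta)$ has the following property with
probability $1-\rho$: all classifiers of error at most $\eta/4$ have empirical
error at most $\eta/2$, and none of error above $\eta$ does. So empirical risk
minimization implements \textsc{Try}, and \textsc{Learn} in the linear case.
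Adding $\log(m/\rho)$ to the numerator of each cost makes all calls correct
with probability $1-\rho$.

\subsection{Main Results}

We prove the upper bounds of~\cite{CLV22}, which are summarized in its
Theorem~1 and stated in full in its Theorems~3--5 (arXiv numbering). They
concern the basic lifelong learning algorithm (basic LLL) and its version with
representation refinement (LLL-RR), both recalled in Section~\ref{sec:alg}.

\begin{mdframed}
\begin{thm}[Summary of Upper Bounds]\label{thm:summary}
Under Assumption~\ref{ass:dist}, for a suitable $\eacc=\Theta(\eps/\sqrt k)$,
both algorithms learn all $m$ tasks to error $\eps$ with $O(k\log(1/\eps))$
updates. Basic LLL uses $\tilde O(dk^{1.5}/\eps+km/\eps)$ samples for linear
features, and $k$ times as many for nonlinear features with $p\le dk$. LLL-RR
keeps $O(k)$ features and uses $\tilde O(pk^{1.5}/\eps+km/\eps)$ samples. For
linear features, refinement to at most $2k-1$ features takes polynomial time.
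\end{thm}
\end{mdframed}

\paragraph{Proof techniques.}
We count updates using one explicit $k\times k$ matrix. The only facts needed
are the Cauchy--Schwarz inequality, the AM--GM inequality, and the identity
$\det(\bM+\bv\bv^\top)=(1+\bv^\top\bM^{-1}\bv)\det\bM$. This replaces
Lemmas~2--6 and Corollary~1 of~\cite{CLV22}, together with the volume
comparison that combines them.

\paragraph{Sample complexity.}
Every factor $\log(\log(k)/\eps)$ in the original bounds becomes
$\log(1/\eps)$. In addition, Theorem~\ref{thm:prune} shows that
$\eacc=\Theta(\eps)$ is enough for basic LLL and for one particular way of
keeping the representation small. Table~\ref{tab:compare} compares the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Analysis & $\eacc$ & Updates & Total samples\\
\midrule
\cite{BBV15} & $\Theta(\eps^2/k)$ & $k$ & $\tilde O(dk^2/\eps^2+km/\eps)$\\
\cite{CLV22} & $\Theta(\eps/\sqrt k)$ & $O(k\log(\log(k)/\eps))$ & $\tilde O(dk^{1.5}/\eps+km/\eps)$\\
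Theorem~\ref{thm:summary} & $\Theta(\eps/\sqrt k)$ & $O(k\log(1/\eps))$ & $\tilde O(dk^{1.5}/\eps+km/\eps)$\\
Theorem~\ref{thm:prune} & $\Theta(\eps)$ & $O(k\log(1/\eps))$ & $\tilde O(dk/\eps+km/\eps)$\\
\bottomrule
\end{tabular}
\caption{Guarantees for linear features. The two middle rows allow an arbitrary
refinement oracle.}
\label{tab:compare}
\end{table}

\subsection{Related work}

The algorithms, the semidefinite relaxation, and the plan of measuring progress
by a growing ellipsoid come from~\cite{BBV15,CLV22}. The closest later argument
we know is due to Yang, Lei, Lee and Du~\cite[Section~5.1]{YLLD22}, who use the
elliptical potential lemma to get $O(k\log(k/\eps))$ updates for a bandit
analogue of basic LLL. They rely on a spectral bound for their random
estimation errors and on the representation being the span of all estimates, so
refinement and worst-case errors are not covered. Wang, Zhang and
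Vinayak~\cite{WZV25} count updates by a task-eluder dimension. Their algorithm
is different, and keeps the \emph{sum} of the errors on stored tasks small.

Combining Cauchy--Schwarz with a determinant is how Russo and Van
Roy~\cite{RV13} bound the eluder dimension of linear functions. Woodruff and
Yasuda~\cite{WY22} use a related argument for online $\ell_\infty$ subspace
sketches. Both work with a sum of rank-one matrices. In our problem a sum lets
the errors of all $T$ updates accumulate, so that argument calls for accuracy
of order $\eps/\sqrt T$ and misses the $\eps/\sqrt k$ of the theorem. We use a
moving average instead. The averaging step is classical in optimal
design~\cite{Wyn70,Fed72} and in Khachiyan's rounding algorithm~\cite{Kha96},
and discounted covariance matrices are also used for nonstationary
bandits~\cite{RVC19}. Our contribution is to observe that this step, with
weight $1/(k+1)$, gives the whole count.

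The argument of Section~\ref{sec:lower} uses volume-increasing exchanges, as in
constructions of barycentric and volumetric spanners~\cite{AK08,BMV23}. For
nested subspaces, related determinant bounds appear in the study of greedy
reduced bases~\cite{DPW13} and of online column subset selection~\cite{BLVZ19}.

\paragraph{Notation.}
The subspaces we consider are finite-dimensional, and
$\dist(\ba,V)=\min_{\bv\in V}\|\ba-\bv\|$. We write $\|\cdot\|_F$ for the
Frobenius norm, and $\tilde O$ omits polylogarithmic factors.

\section{Algorithms}\label{sec:alg}

Both algorithms maintain a subspace $V$, initially $\{0\}$. On each task they
call \textsc{Try}$(V)$ and, if it succeeds, output its predictor. Otherwise
they make an update: they call \textsc{Learn}, output its predictor, and change
$V$. Every task therefore gets error at most $\eps$ as long as $\eacc\le\eps$.
Let $\bw_t$ be the predictor learned at the $t$-th update.

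\subsection{Basic Lifelong Learning}

Basic LLL enlarges $V$ by the new features. Each update raises the dimension by
at most $1$ for linear features and at most $k$ for nonlinear features. After
$t$ updates, $V$ contains $\bw_1,\dots,\bw_t$.

\subsection{Lifelong Learning with Representation Refinement}

At the $t$-th update, LLL-RR replaces $V$ by an approximate solution
of\footnote{We refine one accurate unit vector per update, which is the
procedure that the proof in~\cite{CLV22} analyzes. For nonlinear features, the
pseudocode there lists the individual hidden units instead. An accurate
predictor need not have hidden units near $V^*$, and we make no claim for that
reading.}
\begin{equation}\label{eq:refine}
\min_V\ \dim V\qquad\text{subject to}\qquad
\dist(\bw_s,V)\le\eacc\quad(1\le s\le t).
\end{equation}
An \emph{$(\alpha,\beta)$-oracle} returns any subspace that is within
$\alpha\eacc$ of every $\bw_s$ and has dimension at most $\beta\max(k,\mathrm{OPT})$,
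where $\mathrm{OPT}$ is the optimum of~\eqref{eq:refine}. Every constant-factor
approximation algorithm is such an oracle, with $\alpha$ and $\beta$ constant.

\paragraph{Linear features.}
In $\R^d$, the implementation in~\cite{CLV22} solves the semidefinite program
\begin{equation}\label{eq:sdp}
\min_{\bX}\ \max_{s\le t}\ \bw_s^\top\bX\bw_s
\qquad\text{subject to}\qquad 0\preceq\bX\preceq\bI,\quad\tr\bX=d-k.
\end{equation}
For a parameter $c>1$, it returns the span of the $\lceil ck\rceil-1$
eigenvectors of $\bX$ with smallest eigenvalues, or all of $\R^d$ if $d$ is
smaller than this number.

\section{Theoretical Guarantees}

The next three theorems together give Theorem~\ref{thm:summary}.
Assumption~\ref{ass:dist} is in force throughout.

\begin{thm}[Basic LLL]\label{thm:basic}
Let $\eacc=\eps/(C\sqrt k)$ for a constant $C\ge24c_2$. Basic LLL makes at most
$2k\ln(24c_2/\eps)$ updates. For linear features, its representation has
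dimension $O(k\log(1/\eps))$, and it learns all tasks to error $\eps$ from
\[
O\left(\frac{dk^{1.5}}{\eps}\log\frac1\eps\log\frac k\eps
+\frac{km}{\eps}\log^2\frac1\eps\right)
\]
samples. For nonlinear features with $p\le dk$, the dimension and sample bounds
are multiplied by $k$.
\end{thm}

The main theorem of~\cite{CLV22} is the one for refinement. We prove it in the
following form.

\begin{thm}[LLL with Representation Refinement]\label{thm:rr}
Run LLL-RR with an $(\alpha,\beta)$-oracle and $\eacc=\eps/(C\sqrt k)$, where
$\alpha,\beta$ and $C\ge24c_2(1+\alpha)$ are constants. For linear or nonlinear
features, it makes at most $2k\ln(24c_2/\eps)$ updates, its representation
always has dimension at most $\beta k$, and it learns all tasks to error $\eps$
from
\[
O\left(\frac{pk^{1.5}}{\eps}\log\frac1\eps\log\frac k\eps
+\frac{km}{\eps}\log\frac1\eps\right)
\]
samples. Here $p=d$ for linear features.
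\end{thm}

\begin{thm}[Approximation]\label{thm:sdp}
Suppose that $\bw_1,\dots,\bw_t\in\R^d$ are within $\eacc$ of a $k$-dimensional
subspace. Then the subspace obtained from~\eqref{eq:sdp} has dimension less
than $ck$ and is within $\sqrt{c/(c-1)}\,\eacc$ of every $\bw_s$. For $c=2$,
the dimension is at most $2k-1$ and the distance is at most $\sqrt2\,\eacc$.
\end{thm}

\subsection{Proof of the Guarantees for Basic LLL and LLL-RR}

\paragraph{Proof idea and plan.}
At an update, the representation is close to the targets of all earlier updates
and far from the new one. So some direction is nearly orthogonal to the old
targets but not to the new target. Any \emph{average} of the old rank-one
matrices is small in that direction, however many there are. Mixing in the new
target with weight $1/(k+1)$ then multiplies the determinant by a large
constant, while shrinking the old weights costs at most a factor $e$. The trace
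stays below $1$, so this cannot go on for long. Lemma~\ref{lem:dist} turns
errors into distances, and Lemma~\ref{lem:count} is the count.

\begin{lemma}\label{lem:dist}
On a task with target $\ba$, the output of \textsc{Learn} satisfies
$\|\ba-\bw\|\le\eacc$. If \textsc{Try}$(V)$ fails, then
$\dist(\ba,V)\ge\eps/(8c_2)$.
\end{lemma}

\begin{proof}
First, $\|\ba-\bw\|\le\theta(\ba,\bw)\le\err(\ba,\bw)/c_1\le\eacc$. The second
claim is clear for $V=\{0\}$. Otherwise the angle $\theta\in[0,\pi/2]$ between
$\ba$ and $V$ is at least $\eps/(4c_2)$, and
$\dist(\ba,V)=\sin\theta\ge\theta/2$.
\end{proof}

\begin{lemma}[Counting Updates]\label{lem:count}
Let $0<\gamma\le1$ and $\delta=\gamma/(3\sqrt k)$. Let $\ba_1,\dots,\ba_T$ be
unit vectors in a $k$-dimensional subspace $V^*\subseteq\cH$. Suppose that for
each $t$ there is a subspace $V_t\subseteq\cH$ with
\[
\dist(\ba_t,V_t)\ge\gamma
\qquad\text{and}\qquad
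\dist(\ba_s,V_t)\le\delta\quad\text{for all }s<t.
\]
Then $T\le2k\ln(3/\gamma)$.
\end{lemma}

\begin{proof}
Identify $V^*$ with $\R^k$ and define positive definite matrices
\[
\bM_0=\delta^2\bI,\qquad \bM_t=\frac{k\bM_{t-1}+\ba_t\ba_t^\top}{k+1}.
\]
Each $\bM_t$ is a convex combination of
$\delta^2\bI,\ba_1\ba_1^\top,\dots,\ba_t\ba_t^\top$. In particular,
$\tr\bM_t\le1$.

Fix $t$. Normalize the component of $\ba_t$ orthogonal to $V_t$, and let $\bu$
be the orthogonal projection of this unit vector onto $V^*$. Projecting does
not change inner products with vectors of $V^*$, so
\[
\|\bu\|\le1,\qquad \bu^\top\ba_t=\dist(\ba_t,V_t)\ge\gamma,\qquad
|\bu^\top\ba_s|\le\dist(\ba_s,V_t)\le\delta\quad(s<t).
\]
Averaging gives $\bu^\top\bM_{t-1}\bu\le\delta^2$. By Cauchy--Schwarz,
\[
\ba_t^\top\bM_{t-1}^{-1}\ba_t\ \ge\
\frac{(\bu^\top\ba_t)^2}{\bu^\top\bM_{t-1}\bu}\ \ge\ \frac{\gamma^2}{\delta^2}\ =\ 9k,
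\]
and therefore
\[
\frac{\det\bM_t}{\det\bM_{t-1}}
=\frac{1+\ba_t^\top\bM_{t-1}^{-1}\ba_t/k}{(1+1/k)^k}\ \ge\ \frac{10}{e}\ >\ e.
\]
By AM--GM, $e^T\delta^{2k}\le\det\bM_T\le(\tr\bM_T/k)^k\le k^{-k}$. Hence
$T\le k\ln\frac1{k\delta^2}=2k\ln\frac3\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rr}]
Let $\ba_1,\dots,\ba_T$ be the targets of the tasks that cause updates, and let
$V_t$ be the representation just before the $t$-th update. Put
$\gamma=\eps/(8c_2)$. By Lemma~\ref{lem:dist}, $\dist(\ba_t,V_t)\ge\gamma$, and
for $s<t$,
\[
\dist(\ba_s,V_t)\le\|\ba_s-\bw_s\|+\dist(\bw_s,V_t)
\le(1+\alpha)\eacc\le\frac{\gamma}{3\sqrt k}.
\]
Lemma~\ref{lem:count} gives $T\le2k\ln(24c_2/\eps)$. Since
$\|\ba_s-\bw_s\|\le\eacc$, the subspace $V^*$ is always feasible
for~\eqref{eq:refine}. So the largest dimension $r$ of the representation is at
most $\beta k$. The $T$ calls to \textsc{Learn} and $m$ calls to \textsc{Try} use
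\begin{equation}\label{eq:cost}
O\left(T\cdot\frac{p\sqrt k}{\eps}\log\frac k\eps
+m\cdot\frac r\eps\log\frac1\eps\right)
\end{equation}
samples, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
Now $\bw_s\in V_t$ for $s<t$, so the same bound on $T$ holds with $\alpha=0$.
Apply~\eqref{eq:cost} with $p=d$ and $r\le T$ for linear features, and with
$p\le dk$ and $r\le kT$ for nonlinear features.
\end{proof}

\subsection{Proof of the Approximation Guarantee}

This is the rounding argument of~\cite{CLV22}, included for completeness.

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
The projection onto the orthogonal complement of the given subspace is feasible
for~\eqref{eq:sdp}, so an optimal $\bX$ has $\bw_s^\top\bX\bw_s\le\eacc^2$ for
all $s$. The matrix $\bI-\bX$ is positive semidefinite with trace $k$, so fewer
than $ck$ of its eigenvalues exceed $1/c$. Their eigenvectors lie in the
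returned subspace $V$. Thus all eigenvalues of $\bX$ on $V^\perp$ are at least
$1-1/c$, and
$(1-1/c)\dist(\bw_s,V)^2\le\bw_s^\top\bX\bw_s\le\eacc^2$.
\end{proof}

Solving~\eqref{eq:sdp} to additive error $\eacc^2$ takes polynomial time and
costs a further factor $\sqrt2$ in distance. With $c=2$, this is a
$(2,2)$-oracle on every instance that LLL-RR produces, and it returns at most
$2k-1$ features. This completes the proof of Theorem~\ref{thm:summary}.

\section{On the Lower Bound for General Lifelong Learning Algorithms}\label{sec:lower}

Theorem~2 of~\cite{CLV22} asserts that, for some distribution of
$m=2^{\Theta(k)}$ tasks, any lifelong learner with a worst-case black-box
single-task learner needs $\Omega(dk^{1.5}/\eps+km/\eps)$ samples. We show that
the first term can be beaten.

Besides basic LLL, consider \emph{LLL with pruning}. It keeps a list $S$ of
learned predictors, initially empty, and sets $V=\lspan S$. At an update it
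appends the new predictor. If this makes $|S|=2k$, it deletes a member of $S$
that is closest to the span of the others.

\begin{thm}[Accuracy $\Theta(\eps)$ Suffices]\label{thm:prune}
Let $\eacc=\eps/(40c_2)$. Basic LLL and LLL with pruning each make at most
$2k\log_2(20c_2/\eps)$ updates. For linear features, each learns all tasks to
error $\eps$ from $O\bigl((dk+km)\log^2(1/\eps)/\eps\bigr)$ samples.
\end{thm}

\begin{proof}
For basic LLL, maintain $S$ by the pruning rule for the purposes of the
analysis. In both cases $\lspan S\subseteq V$. Write $\eta=\eacc$, and let
$\vol(S)\le1$ be the $|S|$-dimensional volume of the parallelepiped spanned by
$S$, with $\vol(\emptyset)=1$. By Lemma~\ref{lem:dist}, a new predictor is at
distance at least $5\eta-\eta$ from $V$. So appending it multiplies $\vol(S)$
by at least $4\eta$.

A deletion divides $\vol(S)$ by $h$, the smallest distance from one of the $2k$
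members to the span of the others. We claim that $h\le2\eta$. Let $\bm W$ have
these members as columns, and let $\bm A$ have their targets as columns. Let
$\bm Q$ be the orthogonal projection onto $\ker\bm A\subseteq\R^{2k}$. Since
$\bm A$ has rank at most $k$, we have $\tr\bm Q\ge k$, and so
$\sum_iQ_{ii}^2\ge k/2$. The $i$-th column of $\bm W\bm Q$ is $Q_{ii}$ times the
$i$-th member plus a combination of the others, so its norm is at least
$Q_{ii}h$. The claim follows from
\[
\frac k2\,h^2\le\|\bm W\bm Q\|_F^2=\|(\bm W-\bm A)\bm Q\|_F^2
\le\|\bm W-\bm A\|_F^2\le2k\eta^2 .
\]

If there are $T\ge2k$ updates, then there are $T-2k+1$ deletions, and
\[
1\ge\vol(S)\ge\frac{(4\eta)^T}{(2\eta)^{T-2k+1}}=2^T(2\eta)^{2k-1}.
\]
This gives the bound on $T$, which is trivial when $T<2k$. For linear features,
each update costs $O(d\log(1/\eps)/\eps)$ samples and $\dim V\le T$ throughout.
The sample bound follows.
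\end{proof}

The proof uses nothing about the output of \textsc{Learn} except that it is a
unit vector within $\eacc$ of the target, so it applies to a worst-case black
box. Fix $\eps$ and take $d\ge m=2^{\Theta(k)}$. Then basic LLL uses $O(dk)$
samples, even with the terms needed for confidence $1-1/m$. This contradicts
the claimed $\Omega(dk^{1.5})$. The gap in the lower bound proof is the step in
which the black box answers each later task with a vector of the current
learned subspace. That answer is not allowed once the requested accuracy is
smaller than the distance from the target to the subspace, as it is at every
update above.

\section{Discussion}

The count of updates behind the main theorem of~\cite{CLV22} needs only one
separating direction per update and one moving average. It does not depend on
the ambient dimension, on the dimension of the representation, or on how
successive representations are related. This is why a single lemma covers both
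algorithms and both kinds of features.

Theorem~\ref{thm:prune} saves a further factor $\sqrt k$ for two specific
update rules, but says nothing about an arbitrary refinement oracle. We do not
know whether the semidefinite refinement~\eqref{eq:sdp} also works with
$\eacc=\Theta(\eps)$, or whether some rule achieves $O(k)$ updates at that
accuracy.

\begin{thebibliography}{YLLD22}

\bibitem[AK08]{AK08}
B.~Awerbuch and R.~Kleinberg.
Online linear optimization and adaptive routing.
\emph{Journal of Computer and System Sciences}, 74(1):97--114, 2008.

\bibitem[BBL05]{BBL05}
S.~Boucheron, O.~Bousquet, and G.~Lugosi.
Theory of classification: a survey of some recent advances.
\emph{ESAIM: Probability and Statistics}, 9:323--375, 2005.

\bibitem[BBV15]{BBV15}
M.-F.~Balcan, A.~Blum, and S.~Vempala.
Efficient representations for lifelong learning and autoencoding.
In \emph{COLT}, 2015.

\bibitem[BLVZ19]{BLVZ19}
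A.~Bhaskara, S.~Lattanzi, S.~Vassilvitskii, and M.~Zadimoghaddam.
Residual based sampling for online low rank approximation.
In \emph{FOCS}, 2019.

\bibitem[BMV23]{BMV23}
A.~Bhaskara, S.~Mahabadi, and A.~Vakilian.
Tight bounds for volumetric spanners and applications.
In \emph{NeurIPS}, 2023.

\bibitem[CLV22]{CLV22}
X.~Cao, W.~Liu, and S.~Vempala.
Provable lifelong learning of representations.
In \emph{AISTATS}, PMLR 151:6334--6356, 2022. arXiv:2110.14098.

\bibitem[DPW13]{DPW13}
R.~DeVore, G.~Petrova, and P.~Wojtaszczyk.
Greedy algorithms for reduced bases in Banach spaces.
\emph{Constructive Approximation}, 37:455--466, 2013.

\bibitem[Fed72]{Fed72}
V.~V.~Fedorov.
\emph{Theory of Optimal Experiments}. Academic Press, 1972.

\bibitem[Kha96]{Kha96}
L.~G.~Khachiyan.
Rounding of polytopes in the real number model of computation.
\emph{Mathematics of Operations Research}, 21(2):307--320, 1996.

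\bibitem[RV13]{RV13}
D.~Russo and B.~Van Roy.
Eluder dimension and the sample complexity of optimistic exploration.
In \emph{NeurIPS}, 2013.

\bibitem[RVC19]{RVC19}
Y.~Russac, C.~Vernade, and O.~Capp\'e.
Weighted linear bandits for non-stationary environments.
In \emph{NeurIPS}, 2019.

\bibitem[WY22]{WY22}
D.~P.~Woodruff and T.~Yasuda.
High-dimensional geometric streaming in polynomial space.
In \emph{FOCS}, 2022. arXiv:2204.03790.

\bibitem[Wyn70]{Wyn70}
H.~P.~Wynn.
The sequential generation of $D$-optimum experimental designs.
\emph{Annals of Mathematical Statistics}, 41(5):1655--1664, 1970.

\bibitem[WZV25]{WZV25}
Z.~Wang, C.~Zhang, and R.~Korlakai Vinayak.
Bridging lifelong and multi-task representation learning via algorithm and
complexity measure. arXiv:2511.01847, 2025.

\bibitem[YLLD22]{YLLD22}
J.~Yang, Q.~Lei, J.~D.~Lee, and S.~S.~Du.
Nearly minimax algorithms for linear bandits with shared representation.
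arXiv:2203.15664, 2022.

\end{thebibliography}

\end{document}
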